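# Distributed Sensing with Orthogonal Multiple Access: What Is One Bit of Feedback Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a memoryless Gaussian source observed in independent Gaussian noise by finitely many nodes, which reach a fusion center over orthogonal Gaussian channels with one channel use per sample. Each node knows only its own observation SNR $\gamma_{\rm ob}$ and channel SNR $\gamma_{\rm ch}$, and stores $M$ codes. Before transmission, the fusion center selects one code per node as a function of all the SNRs. Dong's hybrid coding is an instance with $M=2$. We allow arbitrary randomized codes of unbounded blocklength and ask what SNR $\tilde\gamma$ they need in order to match, in every network, the optimal distortion of fully informed nodes. We show that the threshold is exactly
$$1+\tilde\gamma=(1+\gamma_{\rm ch})(1+\gamma_{\rm ob})^{\frac{\gamma_{\rm ch}}{M(1+\gamma_{\rm ch})}}.$$
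Each feedback bit therefore halves the excess capacity. In the worst case over $\gamma_{\rm ch}$, the power margin is $(1+\gamma_{\rm ob})^{1/M}$, whereas hybrid coding needs at least $1+\gamma_{\rm ob}$. With no extra power and observation SNRs at most $\Gamma$, the best worst-case distortion ratio is $\Gamma^{1/(M+1)}$ up to logarithmic factors, against at least $1+\Gamma$ for hybrid coding. For identical nodes that do not know which other nodes are present, we determine the required capacity up to an additive constant as $\gamma_{\rm ob}\to\infty$ with $\gamma_{\rm ch}$ and $M$ fixed. It grows like $\ln\ln\gamma_{\rm ob}$.

## I. Introduction

In a distributed sensing system, several nodes observe one phenomenon and a fusion center estimates it from their transmissions. When the channels are orthogonal and all signals are Gaussian, the minimum distortion is known [2]–[4]. The codes that attain it depend on the whole network, since each node must quantize and bin according to what the other nodes will deliver.

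Dong [1] studies an architecture in which a node needs no such knowledge. Every node holds two codes designed from its own signal-to-noise ratios (SNRs): a *coded scheme*, which quantizes the observation at the channel capacity, and an *uncoded scheme*, which amplifies it. In *hybrid coding*, the fusion center chooses between them by sending each node one bit. The algorithms of [1] optimize these bits for the two given codes.

In this paper, we ask how far this architecture can be improved when the stored codes are optimized as well. We allow $M$ arbitrary codes per node and measure the loss relative to fully informed nodes in two ways:

- the *power margin* needed to match their distortion in every network;
- the worst-case *distortion ratio* when no extra power is available.

### A. Main Contributions

All results concern the Gaussian model of Section II. The blocklength is unbounded, each node may share a random seed with the fusion center, and the feedback is determined by the network alone.

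1. *Exact power limit:* We determine the power that each node needs, for every $M$ and every pair of SNRs (Theorem 1). The converse uses only two-node networks. The construction works for any number of heterogeneous nodes.
2. *Limits of hybrid coding:* No hybrid policy of [1] beats uncoded forwarding with minimum mean-squared error (MMSE) fusion, which uses no feedback (Proposition 1). In the worst case over the channel SNR, uncoded forwarding has the optimal power margin among schemes without feedback. A well-chosen pair of codes halves that margin in decibels, and no pair does better (Corollary 1).
3. *Sensing without extra power:* For observation SNRs at most $\Gamma$, the optimal distortion ratio is $\Gamma^{1/(M+1)}$ up to logarithmic factors (Theorem 2). With one bit, the exponent of $\Gamma$ falls from at least $1$ to exactly $1/3$.
4. *Homogeneous systems:* For identical nodes, with the channel SNR and $M$ fixed, the capacity must be multiplied by $\frac1M\ln\ln\gamma_{\rm ob}+O(1)$ as $\gamma_{\rm ob}\to\infty$ (Theorem 3).

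### B. Related Works

The rate region of the Gaussian CEO problem is due to Oohama [2] and to Prabhakaran, Tse and Ramchandran [3]. Xiao and Luo [4] proved source-channel separation for orthogonal access. These results assume that the encoders know the network, and they supply our benchmark.

Ishwar *et al.* [5] and Chen and Berger [6] studied distributed codes that tolerate node failures. The latter work gives a two-layer scheme for two encoders and proves its optimality in special cases. Layered compression under a competitive criterion was considered for cloud radio networks in [10], and limited feedback for amplify-and-forward sensing in [11].

The closest exact results concern a single encoder that does not know the quality of the decoder's side information. This is the Heegard–Berger problem [7], whose Gaussian rate for many side-information levels is given in [8], [9]. The case $M=1$ of our Lemma 3 is a continuous form of that converse, and we extend it to $M$ codes by a covering argument.

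In a sensing system, however, the side information for one node comes from other nodes. These are equally uninformed, and their messages may themselves be undecodable. Our main step is to show that this mutual dependence costs nothing more. To our knowledge, the resulting characterization is new for every $M$.

Theorem 3 adapts the multilayer coding of [12] and the converse method of Tian, Mohajer and Diggavi [13]. Lemma 2 is standard layered Berger–Tung coding, which we prove with the likelihood encoder [15] to make clear that the encoders are local.

### C. Organization

Section II gives the model, and Section III determines the power limit. Section IV compares this limit with the schemes of [1] and treats the distortion ratio. Section V studies homogeneous systems. Section VI gives numerical values and Section VII concludes. The longer proofs are in the Appendix.

*Notations:* Rates are measured in half-nats. A message of rate $\rho$ thus takes $e^{n\rho/2}$ values, and a channel of SNR $\gamma$ has capacity $\ln(1+\gamma)$. For a set $S$ of nodes, $c(S)=\sum_{k\in S}c_k$, and similarly for other quantities. The vector $\boldsymbol y_{-S}$ is $\boldsymbol y$ with its entries in $S$ set to zero. Vector inequalities are entrywise, and $\mathbf 1$ is the all-one vector. We write ${\rm mmse}$ for the minimum mean-squared error per sample.

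## II. System Model

### A. Source Model and Channel Model

The source $\theta$ is i.i.d. $\mathcal N(0,1)$. A *network* is a finite set $\mathcal K$ of $K\ge1$ positive integer labels, with a *type* $(\gamma_{{\rm ob}k},\gamma_{{\rm ch}k})\in(0,\infty)^2$ for each label. It is *homogeneous* if all its types are equal.

Node $k$ observes $X_k=\theta+N_k$, where $N_k$ is i.i.d. Gaussian with variance $\nu_k=1/\gamma_{{\rm ob}k}$. For $n$ samples, the node has $n$ uses of its own Gaussian channel with unit noise power. The source and all noises are independent. We call $\gamma_{{\rm ch}k}$ the *nominal* channel SNR and put $c_k=\ln(1+\gamma_{{\rm ch}k})$.

### B. Coding Model

A *budget* assigns to each type a finite transmit SNR $\tilde\gamma=\tilde\gamma(\gamma_{\rm ob},\gamma_{\rm ch})$. We put $\tilde c=\ln(1+\tilde\gamma)$ and call $\tilde\gamma/\gamma_{\rm ch}$ the *power margin*.

**Definition 1.** An *$M$-code protocol* specifies the following for every blocklength $n$.

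- **A1.** Node $k$ has $M$ encoders that depend only on its label and type. Each maps $X_k^n$ and a random seed to $n$ channel inputs of expected energy at most $n\tilde\gamma_k$.
- **A2.** The seeds are independent of each other and of all signals and noises, and are known to the fusion center. Private randomization is also allowed.
- **A3.** Before transmission, the fusion center selects one encoder for each node. The selection may depend on the whole network, but not on the seeds or signals.

### C. Estimation Model

The fusion center knows the network and may use any estimator. We denote by $D$ the limit superior of its per-sample mean-squared error as $n\to\infty$.

To state the benchmark, let $\boldsymbol y\ge0$ and let $U_k$ be $X_k$ plus independent Gaussian noise of variance $1/y_k$. An entry $y_k=0$ means that $U_k$ is absent. Define
$$s_k=\frac{y_k}{1+\nu_ky_k},\qquad \Pi(\boldsymbol y)=1+\sum_k s_k,\qquad F(\boldsymbol y)=\ln\Pi(\boldsymbol y)+\sum_k\ln(1+\nu_ky_k).\tag{1}$$
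Then ${\rm Var}(\theta\mid U_{\mathcal K})=1/\Pi(\boldsymbol y)$ and $F(\boldsymbol y)=2I(X_{\mathcal K};U_{\mathcal K})$. We call $\boldsymbol y$ *feasible* if
$$F(\boldsymbol y)-F(\boldsymbol y_{-S})\le c(S)\quad\text{for all }S\subseteq\mathcal K.\tag{2}$$
By [2]–[4], the optimal distortion of nodes that know the network and transmit at their nominal SNRs is
$$D^*=1/\Pi^*,\qquad \Pi^*=\max\{\Pi(\boldsymbol y):\boldsymbol y\text{ feasible}\}.\tag{3}$$

**Definition 2.** A protocol is *universal* if $D\le D^*$ in every network.

Let $v_k(\boldsymbol y)=\nu_k+1/\Pi(\boldsymbol y_{-k})$ be the variance of $X_k$ given the other descriptions. From (1),
$$F(\boldsymbol y)-F(\boldsymbol y_{-k})=\ln(1+v_ky_k),\qquad \nu_k<v_k\le1+\nu_k.\tag{4}$$
Hence $\partial F/\partial y_k=v_k/(1+v_ky_k)$ is positive, at most $1/y_k$, and nonincreasing in every entry of $\boldsymbol y$. In particular, $F$ has diminishing increments:
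$$F(\boldsymbol z+\boldsymbol h)-F(\boldsymbol z)\le F(\boldsymbol y+\boldsymbol h)-F(\boldsymbol y)\quad\text{if }\boldsymbol y\le\boldsymbol z,\ \boldsymbol h\ge0.\tag{5}$$

**Lemma 1.** (i) Every maximizer $\boldsymbol y^*$ in (3) satisfies $\gamma_{{\rm ch}k}/(1+\nu_k)\le y_k^*\le\gamma_{{\rm ch}k}/\nu_k$.

(ii) In a homogeneous network, $y^{(K)}\mathbf 1$ is a maximizer, where $F(y^{(K)}\mathbf 1)=Kc$. Moreover, $y^{(K)}\to\gamma_{\rm ch}/\nu$ as $K\to\infty$.

*Proof:* See Appendix A. ∎

## III. Power Limit of Heterogeneous Sensing Systems

In this section, we present a coding lemma and a converse lemma, and then determine the minimum budget.

### A. Layered Codes

A *layered code* has levels $0<a_1<\dots<a_m$ and positive rates $\rho_1,\dots,\rho_m$. Layer $i$ raises the node's entry of $\boldsymbol y$ to $a_i$ and is binned at rate $\rho_i$.

A *state* is a vector $\boldsymbol y$ whose $k$-th entry is zero or a level of node $k$. For a set $A$ of nodes below their top levels, let $\boldsymbol y^{+A}$ be the state in which every node of $A$ has moved up one level. Let $\rho(A)$ be the total rate of these new layers. The step from $\boldsymbol y$ to $\boldsymbol y^{+A}$ is *admissible* if $A\neq\emptyset$ and
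$$F(\boldsymbol y^{+A})-F(\boldsymbol y^{+(A\setminus B)})<\rho(B)\quad\text{for all nonempty }B\subseteq A.\tag{6}$$

**Lemma 2.** (i) Every layered code with $\sum_i\rho_i<\tilde c$ can be realized by an encoder that depends only on the code, $\nu$ and $\tilde\gamma$, such that the following holds. In any network using these encoders, $D\le1/\Pi(\boldsymbol y)$ is achieved for every state $\boldsymbol y$ reachable from $0$ by admissible steps.

(ii) If $F(\boldsymbol y^{+S})-F(\boldsymbol y)<\rho(S)$, then some $A\subseteq S$ gives an admissible step.

*Proof:* See Appendix B. ∎

### B. Covering the Side-Information Levels

Let $Z^n$ be i.i.d. Gaussian with variance $1/\tau_0$, and let $W$ be any observation with $I(Z^n;W)<\infty$. For $\tau\ge\tau_0$, let $V_\tau$ be $\sqrt{\tau-\tau_0}\,Z^n$ plus standard Gaussian noise independent of $(Z^n,W)$. Put
$$m(\tau)={\rm mmse}(Z^n\mid W,V_\tau),\qquad J(\tau)=\tfrac2nI(Z^n;W\mid V_\tau).$$
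The function $m$ is nonincreasing, and $m(\tau)\le1/\tau$.

By the chain rule, $J(\tau_0)-J(\tau)=\frac2n[I(Z^n;V_\tau)-I(Z^n;V_\tau\mid W)]$. The I-MMSE identity [14] states that, for any input of finite power, the derivative of the Gaussian-channel mutual information with respect to the SNR is half the total MMSE. Applying it to both terms gives
$$J(\tau)-J(\tau')=\int_\tau^{\tau'}\Big(\frac1t-m(t)\Big)dt.\tag{7}$$
Since the Gaussian law maximizes entropy for a given error, we also have
$$J(\tau)\ge\ln\frac1{\tau m(\tau)}.\tag{8}$$

**Lemma 3.** For each $n$, let $W_1,\dots,W_M$ satisfy $\frac2nI(Z^n;W_j)\le\tilde c$, and let $m_j$ be the function $m$ of $W_j$. Let $0<\delta<1$ and $\tau_1>\tau_0$. If $\limsup_n\min_j\tau m_j(\tau)\le\delta$ for every $\tau\in(\tau_0,\tau_1)$, then
$$\tilde c\ge\ln\frac1\delta+\frac{1-\delta}M\ln\frac{\tau_1}{\tau_0}.$$

*Proof:* Fix $\delta'\in(\delta,1)$. Let $E_j=\{\tau\in(\tau_0,\tau_1):\tau m_j(\tau)\le\delta'\}$, and let $\mu$ be the measure $d\tau/\tau$. Every $\tau$ in the interval belongs to $\bigcup_jE_j$ for all large $n$. By dominated convergence, some $j$, depending on $n$, has $\mu(E_j)\ge\frac1M\ln(\tau_1/\tau_0)-o(1)$.

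For $T\in E_j$, equations (7) and (8) give
$$\tilde c\ge J(\tau_0)\ge(1-\delta')\,\mu\big(E_j\cap(\tau_0,T]\big)+\ln(1/\delta').$$
Let $T\to\sup E_j$, then $n\to\infty$, and finally $\delta'\to\delta$. ∎

### C. Minimum Power

**Theorem 1.** For $M\ge1$, define
$$\gamma_M=(1+\gamma_{\rm ch})(1+\gamma_{\rm ob})^{\frac{\gamma_{\rm ch}}{M(1+\gamma_{\rm ch})}}-1.\tag{9}$$

(a) If $\tilde\gamma>\gamma_M$ for every type, then a universal $M$-code protocol exists.

(b) If an $M$-code protocol satisfies $D\le D^*$ in every two-node network, then $\tilde\gamma\ge\gamma_M$ for every type.

*Proof:* For (a), we split the interval in Lemma 1(i) into $M$ parts of equal logarithmic length. Each code has a base layer of rate about $c$ at the bottom of its part, followed by thin layers that cross the part. The key point is that decoding cannot stall. Whenever no thin layer can be decoded, (2) forces some set of base layers to be jointly decodable.

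For (b), a second node with a strong channel acts as side information of arbitrary quality, and Lemma 3 applies. The full proof is in Appendix C. ∎

**Remark 1.** With $B$ feedback bits, the capacity needed beyond the nominal capacity is
$$2^{-B}\,\frac{\gamma_{\rm ch}}{1+\gamma_{\rm ch}}\ln(1+\gamma_{\rm ob}).$$
It does not depend on the number of nodes, and it is positive for every finite $B$. Part (b) holds type by type, so extra power at other types of node cannot reduce it.

## IV. Coded, Uncoded and Hybrid Schemes Revisited

In this section, we compare the schemes of [1] with the best possible protocols.

### A. Power Margin of Hybrid Coding

Put $y_k^0=\tilde\gamma_k/(1+\nu_k)$. Uncoded forwarding with MMSE fusion has distortion exactly $1/\Pi(\boldsymbol y^0)$. Let $D_{\rm Hybrid}$ be the distortion given in [1, Theorem 5] when the transmit SNRs are $\tilde\gamma_k$ and the nodes in a set $\mathcal C$ use the coded scheme.

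**Proposition 1.** For every $\mathcal C$, we have $D_{\rm Hybrid}\ge1/\Pi(\boldsymbol y^0)$. A margin of at least $1+\gamma_{\rm ob}$ at every type is necessary for hybrid coding to be universal. The same condition is necessary and sufficient for uncoded forwarding with MMSE fusion.

*Proof:* Evaluate $s_k$ at $y_k^0$. The quantities in [1] are $u_k=1/(1+\tilde\gamma_k)$ and $1/\lambda_k=s_k(1+1/\tilde\gamma_k)^2$, and the cited theorem reads
$$\frac1{D_{\rm Hybrid}}=\sum_{k\in\mathcal C}\frac1{\lambda_k}-\frac{(\sum_{k\in\mathcal C}u_k/\lambda_k)^2}{1+\sum_{k\in\mathcal C}u_k^2/\lambda_k}+\sum_{k\notin\mathcal C}s_k.$$
With $\alpha_i=\sum_{k\in\mathcal C}s_k/\tilde\gamma_k^{\,i}$, the right-hand side equals
$$s(\mathcal K)+2\alpha_1+\alpha_2-\frac{(\alpha_1+\alpha_2)^2}{1+\alpha_2}=\Pi(\boldsymbol y^0)-\frac{(1-\alpha_1)^2}{1+\alpha_2}.$$
This proves the first claim.

The condition $\tilde\gamma\ge(1+\gamma_{\rm ob})\gamma_{\rm ch}$ is equivalent to $y^0\ge\gamma_{\rm ch}/\nu$. If it holds for every type, Lemma 1(i) gives $\Pi(\boldsymbol y^0)\ge\Pi^*$. If it fails for some type, Lemma 1(ii) gives $\Pi(\boldsymbol y^0)<\Pi^*$ in a large homogeneous network of that type. ∎

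**Corollary 1.** For fixed $\gamma_{\rm ob}$, the optimal margin $\gamma_M/\gamma_{\rm ch}$ is less than $(1+\gamma_{\rm ob})^{1/M}$ and tends to this value as $\gamma_{\rm ch}\to\infty$. It tends to $1+\frac1M\ln(1+\gamma_{\rm ob})$ as $\gamma_{\rm ch}\to0$.

*Proof:* Put $G=(1+\gamma_{\rm ob})^{1/M}$ and $\kappa=\gamma_{\rm ch}/(1+\gamma_{\rm ch})$. Bernoulli's inequality $G^\kappa<1+\kappa(G-1)$ gives $\gamma_M<G\gamma_{\rm ch}$. The limits follow from (9). ∎

We make the following observations.

1. *Without feedback and at high channel SNR*, uncoded forwarding asymptotically attains the optimal margin.
2. *At low channel SNR*, layered coding makes the margin logarithmic in $\gamma_{\rm ob}$, even without feedback.
3. *With one feedback bit*, a margin of $\sqrt{1+\gamma_{\rm ob}}$ suffices at every channel SNR, and no smaller margin does. The two codes of [1] cannot obtain this gain.

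### B. Sensing Without Extra Power

Next, let $\tilde\gamma=\gamma_{\rm ch}$, and consider all networks in which $\gamma_{{\rm ob}k}\le\Gamma$ for every $k$. Let $\beta_M(\Gamma)$ be the infimum, over $M$-code protocols, of the supremum of $D/D^*$ over these networks. The protocol may depend on $\Gamma$.

For hybrid coding, this supremum is at least $1+\Gamma$. Indeed, consider homogeneous networks with $\gamma_{\rm ob}=\Gamma$. By Lemma 1(ii), $\Pi^*/\Pi(\boldsymbol y^0)$ tends to $(1+\Gamma+\gamma_{\rm ch})/(1+\gamma_{\rm ch})$ as $K\to\infty$, and $\gamma_{\rm ch}$ may be arbitrarily small.

**Theorem 2.** For $\Gamma\ge3$ and $M\ge1$,
$$\frac12\Big(\frac{\Gamma}{e\ln\Gamma}\Big)^{\frac1{M+1}}\le\beta_M(\Gamma)\le4e^6\big(3+\ln(1+\Gamma)\big)^2\,\Gamma^{\frac1{M+1}}.$$
The upper bound is achieved with single-layer codes and one index broadcast to all nodes.

*Proof:* See Appendix D. ∎

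The optimal exponent of $\Gamma$ is therefore $1/2$ without feedback and $1/3$ with one bit. We have not determined the logarithmic factor.

## V. Homogeneous Sensing Systems

Suppose now that all nodes are known to have the same type, but a node does not know how many or which others are present. Let $\gamma_M^{\rm hom}$ be the infimum of the budgets for which some $M$-code protocol has $D\le D^*$ in every homogeneous network of that type.

**Theorem 3.** For fixed $\gamma_{\rm ch}$ and $M$, as $\gamma_{\rm ob}\to\infty$,
$$\ln(1+\gamma_M^{\rm hom})=\frac{\ln(1+\gamma_{\rm ch})}{M}\,\ln\ln\gamma_{\rm ob}+O(1).$$

*Proof:* See Appendix E. ∎

At a fixed nominal channel SNR, the required power is thus polylogarithmic in $\gamma_{\rm ob}$ for homogeneous systems and polynomial for heterogeneous ones. The proof of Proposition 1 shows that hybrid coding needs the margin $1+\gamma_{\rm ob}$ in both cases.

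## VI. Numerical Results

Table I evaluates (9). The first row uses the SNRs of the simulations in [1]. At that point, a better pair of codes saves about $4.8$ dB or more over hybrid coding, with the same feedback.

**Table I.** Power margin in dB needed for universality.

| $\gamma_{\rm ob}$ | $\gamma_{\rm ch}$ | Hybrid coding (lower bound) | $M=1$ | $M=2$ | $M=4$ | $M=16$ |
|---|---|---|---|---|---|---|
| 7 | 5 | 9.03 | 8.19 | 4.24 | 2.18 | 0.56 |
| 255 | 1 | 24.08 | 14.91 | 8.45 | 4.77 | 1.39 |
| 255 | $\to0$ | 24.08 | 8.16 | 5.77 | 3.78 | 1.29 |

## VII. Conclusion

We determined the power that Gaussian sensor nodes with $M$ locally designed codes need in order to match fully informed nodes in every network. Each feedback bit halves the excess capacity, provided that the stored codes cover different levels of side information. We also found the exponent of the distortion ratio at nominal power and the growth of the required capacity in homogeneous systems. Our results assume unbounded blocklength and feedback that depends only on the network. Finite blocklengths, and feedback that depends on the seeds or received signals, are left for future work.

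## Appendix

### A. Proof of Lemma 1

(i) The constraint for $S=\{k\}$ and (4) give $v_ky_k^*\le\gamma_{{\rm ch}k}$, which implies the upper bound.

Suppose the lower bound fails at $k$. Raise that entry to $\gamma_{{\rm ch}k}/(1+\nu_k)$ and call the result $\boldsymbol z$. By (5), the constraints with $k\notin S$ still hold. For $k\in S$, put $S'=S\setminus\{k\}$. Then (4) gives
$$F(\boldsymbol z)-F(\boldsymbol z_{-S})=[F(\boldsymbol z)-F(\boldsymbol z_{-S'})]+[F(\boldsymbol z_{-S'})-F(\boldsymbol z_{-S})]\le c(S')+c_k.$$
So $\boldsymbol z$ is feasible and has a larger value of $\Pi$, a contradiction.

(ii) Move the $K$ identical nodes, one at a time, from a common value $a\ge0$ to a common value $a'>a$. By (5) and symmetry, the increments of $F$ are nonincreasing. Hence
$$\text{the last $i$ increments sum to at most }\tfrac iK\,[F(a'\mathbf 1)-F(a\mathbf 1)].\tag{10}$$
Taking $a=0$ shows that $y^{(K)}\mathbf 1$ is feasible.

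Any feasible $\boldsymbol y$ has $F(\boldsymbol y)\le Kc$. Since $\ln(1+\nu y_k)=-\ln(1-\nu s_k)$ is convex in $s_k$, replacing all $s_k$ by their mean preserves $\Pi$ and does not increase $F$. Thus $\Pi(\boldsymbol y)\le\Pi(y^{(K)}\mathbf 1)$.

Finally, $1\le\Pi\le1+K/\nu$. Dividing $F(y^{(K)}\mathbf 1)=Kc$ by $K$ therefore gives $\ln(1+\nu y^{(K)})\to c$. ∎

### B. Proof of Lemma 2

For (ii), put $g(A)=F(\boldsymbol y^{+A})-F(\boldsymbol y)-\rho(A)$. Then $g(\emptyset)=0$ and $g(S)<0$. Choose an inclusion-minimal $A\subseteq S$ with $g(A)<0$. For nonempty $B\subseteq A$ we have $g(A)<0\le g(A\setminus B)$, which gives (6). We now prove (i).

*Encoding.* Fix a node and put $a_0=0$. Let $U_i$ be $X$ plus independent Gaussian noise of variance $1/(a_i-a_{i-1})$. Then $U_{\le i}$ is equivalent to one description with noise variance $1/a_i$. Put $\epsilon=n^{-1/3}$ and $I_i=I(X;U_i\mid U_{<i})$.

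The seed specifies a tree of depth $m$. Each vertex at depth $i-1$ has $Q_i=\lceil e^{n(I_i+2\epsilon)}\rceil$ children. Their words are drawn independently from $p(u_i^n\mid u_{<i}^n)$, and each child has an independent uniform bin index among $\lceil e^{n\rho_i/2}\rceil$ values.

The encoder descends the tree, choosing a child with probability proportional to
$$\ell=\frac{p(x^n\mid u_{\le i}^n)}{p(x^n\mid u_{<i}^n)}.$$
It sends the $m$ bin indices with a channel code of vanishing maximal error probability. Nothing here depends on other nodes.

*An ideal system.* In the ideal version of stage $i$, a child is chosen uniformly and its word is drawn from $p(u_i^n\mid x^n,u_{<i}^n)$. Its siblings are drawn as before. The density of the ideal stage with respect to the real stage is $Q_i^{-1}\sum_j\ell_j$, where $j$ runs over the children.

Suppose the earlier stages are ideal. Given $X^n$ and the earlier words, the $\ell_j$ of the real stage are i.i.d. with mean one. Truncating them at $t=e^{n(I_i+\epsilon)}$ and bounding the variance of the truncated part gives
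$$\mathbb E\Big|Q_i^{-1}\sum_j\ell_j-1\Big|\le2\,\mathbb P(\ell>t)+\sqrt{t/Q_i},$$
where $\mathbb P$ is the joint Gaussian law of $(X^n,U_{\le i}^n)$. Both terms vanish, the first by Chebyshev's inequality.

Replacing the finitely many stages in order shows that the real and ideal systems are at total variation distance $o(1)$. In the ideal system, the source, the observations and the chosen words have exactly the i.i.d. Gaussian law.

*Decoding.* Consider an admissible step with set $A$ in the ideal system. Let $O_k$ denote the true words of node $k$ up to its current level, and let $O$ collect them over all nodes. Write $U_k$ for the next word of $k\in A$. For nonempty $B\subseteq A$, define
$$\imath_B=\ln\frac{p(u_B^n\mid u_{A\setminus B}^n,o^n)}{\prod_{k\in B}p(u_k^n\mid o_k^n)}.$$
For the true words, its mean is $n\mu_B$, where
$$\mu_B=\sum_{k\in B}I(X_k;U_k\mid O_k)-\tfrac12\big[F(\boldsymbol y^{+A})-F(\boldsymbol y^{+(A\setminus B)})\big].$$
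The decoder looks for the unique tuple of children that has the received bin indices and satisfies $\imath_B\ge n(\mu_B-\epsilon)$ for all $B$. The true tuple passes with probability tending to one.

A tuple that is wrong exactly on $B$ has $\mathbb Ee^{\imath_B}=1$. It therefore passes the test for $B$ with probability at most $e^{-n(\mu_B-\epsilon)}$. Independently, it has the received bin indices with probability at most $e^{-n\rho(B)/2}$. The union bound over such tuples is
$$\exp\Big\{\tfrac n2\big[F(\boldsymbol y^{+A})-F(\boldsymbol y^{+(A\setminus B)})-\rho(B)\big]+O(n\epsilon)\Big\},$$
which vanishes by (6). Hence all the steps succeed with probability tending to one.

*Estimation.* The fusion center forms the linear MMSE estimate from the decoded words and projects it onto the ball of radius $2\sqrt n$. Couple the two systems so that they agree with probability $1-o(1)$.

Suppose they agree, decoding succeeds and $\|\theta^n\|\le2\sqrt n$. Then the squared error is at most that of the ideal linear estimate, whose mean is $n/\Pi(\boldsymbol y)$. The complementary event has probability $o(1)$ and contributes $o(n)$ by the Cauchy–Schwarz inequality. ∎

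### C. Proof of Theorem 1

**Part (a).** *The codes.* For a given type, choose a positive integer $N$ and put
$$\eta=\frac{\ln(1+\gamma_{\rm ob})}{MN},\qquad b=c+2\eta,\qquad \rho=(1-e^{-b})(e^\eta-1).$$
The grid
$$w_i=\frac{\gamma_{\rm ch}}{1+\nu}\,e^{i\eta},\qquad i=0,\dots,MN,$$
has the same endpoints as the interval in Lemma 1(i). Code $j\in\{1,\dots,M\}$ has levels $w_{(j-1)N},\dots,w_{jN}$. Its first layer has rate $b$, and each of its other $N$ layers has rate $\rho$.

As $N\to\infty$, the total rate $b+N\rho$ tends to $\ln(1+\gamma_M)$. We fix $N$, depending only on the type, so that $b+N\rho<\tilde c$.

*The feedback.* Given a network, round each entry of a maximizer $\boldsymbol y^*$ up to that node's grid, obtaining $\boldsymbol z$. The fusion center selects for node $k$ a code that has $z_k$ as a level.

For nonempty $S$, let $\boldsymbol z'$ agree with $\boldsymbol z$ on $S$ and with $\boldsymbol y^*$ elsewhere. Using (5), then $\partial F/\partial\ln y_k\le1$ and (2), we obtain
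$$F(\boldsymbol z)-F(\boldsymbol z_{-S})\le F(\boldsymbol z')-F(\boldsymbol y^*_{-S})\le c(S)+\eta(S)<b(S).\tag{11}$$

*Decoding does not stall.* Let $\boldsymbol y\le\boldsymbol z$ be a state other than $\boldsymbol z$. We show that some admissible step leads to a state that is still at most $\boldsymbol z$. Put
$$S=\{k:y_k=0\},\qquad T=\{k:0<y_k<z_k\}.$$

First, suppose some $k\in T$ has $F(\boldsymbol y)-F(\boldsymbol y_{-k})\le b_k$. By (4), $x=v_ky_k$ satisfies $x/(1+x)\le1-e^{-b_k}$. Advancing node $k$ increases $F$ by
$$\ln\frac{1+xe^{\eta_k}}{1+x}<\frac{x}{1+x}(e^{\eta_k}-1)\le\rho_k.$$
So this single-node step is admissible.

Otherwise, (5) gives
$$F(\boldsymbol y)-F(\boldsymbol y_{-T})\ge\sum_{k\in T}[F(\boldsymbol y)-F(\boldsymbol y_{-k})]\ge b(T).$$
We also have $\boldsymbol y_{-T}=\boldsymbol z_{-(S\cup T)}$, and $S\cup T$ is nonempty. Hence (11) gives
$$F(\boldsymbol z)-F(\boldsymbol y_{-T})<b(S)+b(T).$$
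Subtracting the two inequalities yields $F(\boldsymbol z)-F(\boldsymbol y)<b(S)$. Since $\boldsymbol y\le\boldsymbol y^{+S}\le\boldsymbol z$, the set $S$ is nonempty and $F(\boldsymbol y^{+S})-F(\boldsymbol y)<b(S)$. Lemma 2(ii) then gives an admissible step that decodes some of the base layers in $S$.

There are finitely many states, so $\boldsymbol z$ is reachable from $0$. By Lemma 2(i), $D\le1/\Pi(\boldsymbol z)\le D^*$.

**Part (b).** Fix node 1 with any type $(\gamma_{\rm ob},\gamma_{\rm ch})$. Let $W_j$ consist of its seed and its channel output under encoder $j$. The capacity bound gives $\frac2nI(X_1^n;W_j)\le\tilde c$.

For $\pi>1$, add node 2 with type $(\pi-1,g)$. The vector with $y_2=g/(1+\nu_2)$ and $y_1=\gamma_{\rm ch}/v_1$ is feasible by (4). As $g\to\infty$, we have $s_2\to\pi-1$ and $v_1\to v:=\nu+1/\pi$. Therefore
$$\limsup_{g\to\infty}D^*\le d(\pi):=\Big(\pi+\frac{\gamma_{\rm ch}}{\nu(1+\gamma_{\rm ch})+1/\pi}\Big)^{-1}={\rm Var}(\theta\mid U,X_2),\tag{12}$$
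where $U$ is $X_1$ plus independent Gaussian noise of variance $v/\gamma_{\rm ch}$.

Replacing the seed and output of node 2 by $X_2^n$ can only help the fusion center. The resulting error does not depend on $g$. Thus any protocol with $D\le\beta D^*$ in these networks satisfies
$$\limsup_n\,\min_j\,{\rm mmse}(\theta^n\mid W_j,X_2^n)\le\beta\,d(\pi).\tag{13}$$
Here we take $\beta=1$.

Write $\theta=\alpha X_1+\alpha'X_2+R$, where $\alpha>0$ and $R$ is independent of $(X_1,X_2)$. For $W=W_j$ and for $W=U^n$,
$${\rm mmse}(\theta^n\mid W,X_2^n)={\rm Var}(R)+\alpha^2\,{\rm mmse}(X_1^n\mid W,X_2^n).$$
Since ${\rm Var}(X_1\mid U,X_2)=v/(1+\gamma_{\rm ch})$, inequality (13) becomes
$$\limsup_n\,\min_j\,{\rm mmse}(X_1^n\mid W_j,X_2^n)\le\frac v{1+\gamma_{\rm ch}}.$$

The vector $X_2^n$ is a multiple of $X_1^n$ plus Gaussian noise independent of $(X_1^n,W_j)$. After scaling, it is therefore $V_\tau$ for $Z=X_1$ and $\tau=1/v$. As $\pi$ ranges over $(1,\infty)$, $\tau$ ranges over $(1/(1+\nu),1/\nu)$, whose endpoints have ratio $1+\gamma_{\rm ob}$. Lemma 3 with $\delta=1/(1+\gamma_{\rm ch})$ gives $\tilde c\ge\ln(1+\gamma_M)$. ∎

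### D. Proof of Theorem 2

**Lower bound.** Suppose a protocol has finite worst-case ratio $\beta$. The point-to-point converse gives $\beta\ge1$. Choose node 1 with $\gamma_{\rm ob}=\Gamma$ and $e^c=2\beta\ln\Gamma$.

If $e^c\ge\Gamma$, then $2\beta\ge\Gamma/\ln\Gamma\ge1$, and the bound follows. Otherwise, for $1<\pi<\Gamma e^{-c}$, equation (12) gives
$$\pi d(\pi)=\frac{\nu\pi e^c+1}{\nu\pi e^c+e^c}\le2e^{-c}.$$
Node 2 has observation SNR below $\Gamma$, so (13) holds. Apply Lemma 3 with $Z=\theta$, $\tau_0=1$, $\tau_1=\Gamma e^{-c}$ and $\delta=2\beta e^{-c}=1/\ln\Gamma$. This yields
$$c\ge\ln\ln\Gamma+\frac{1-\delta}M(\ln\Gamma-c)\ge\ln\ln\Gamma+\frac{\ln\Gamma-c-1}M.$$
Substituting $c=\ln(2\beta)+\ln\ln\Gamma$ gives $(2\beta)^{M+1}\ge\Gamma/(e\ln\Gamma)$.

**Upper bound.** Put $\Lambda=3+\ln(1+\Gamma)\ge4$. For a parameter $p\in[1,\Gamma]$, let each node use one layer with
$$y_k=\frac{c_k}{\Lambda(\nu_k+1/p)},\qquad \rho_k=\Big(1-\frac1\Lambda\Big)c_k.$$
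Then $\ln(1+\nu_ky_k)\le c_k/\Lambda$, and
$$s_k=\frac{c_k}{\nu_k(\Lambda+c_k)+\Lambda/p}\le\frac{pc_k}\Lambda.$$

Take admissible steps until none remains. Let $T$ be the decoded set and $S$ its complement. Put $P=1+s(T)$ and $x=c(S)/\Lambda$. Then $D\le1/P$.

By Lemma 2(ii), $\rho(S)\le\ln(1+s(S)/P)+c(S)/\Lambda$. Hence
$$(\Lambda-2)x\le\ln(1+px/P).\tag{14}$$
If $x\ge1$, the right-hand side is at most $x\ln(1+\Gamma)=(\Lambda-3)x$, which is impossible. Thus $x<1$, and
$$c(S)\le2+\ln(1+p/P).\tag{15}$$

By Lemma 1(i), node $k$ contributes at most $\bar s_k=(1-e^{-c_k})/\nu_k$ to $\Pi^*$. The constraint (2) for $\mathcal K\setminus A$ therefore gives
$$\Pi^*\le\big(1+\bar s(A)\big)\,e^{c(\mathcal K\setminus A)}\quad\text{for every }A\subseteq\mathcal K.\tag{16}$$
Since $1-e^{-c}\le2c/(1+c)\le2\Lambda c/(\Lambda+c)$, we also have
$$\frac{\bar s_k}{s_k}\le2\Lambda\Big(1+\frac{\Lambda/p}{\nu_k(\Lambda+c_k)}\Big).\tag{17}$$

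*Case 1: $P>2p/\Lambda$.* If $x>0$, the right-hand side of (14) is below $\Lambda x/2\le(\Lambda-2)x$. So $x=0$ and $S$ is empty. Equations (16) and (17), with $A=\mathcal K$, give $\Pi^*\le4\Lambda(\Gamma/p)P$.

*Case 2: $P\le2p/\Lambda$.* Let $A=\{k\in T:\nu_k(\Lambda+c_k)\ge\Lambda/p\}$. On $A$, (17) gives $\bar s_k\le4\Lambda s_k$. On $T\setminus A$, we have $s_k\ge pc_k/(2\Lambda)$, so $c(T\setminus A)\le4$. By (15) and (16),
$$\Pi^*\le4\Lambda P\,e^6(1+p/P)\le Hp,\qquad H:=8e^6\Lambda.$$

Now put $G=\Gamma^{1/(M+1)}$, and let code $j$ use $p=G^j$ for $j=1,\dots,M$. If $\Pi^*\le HG$, any code gives a ratio of at most $HG$.

Otherwise, broadcast the largest $j\le M$ with $\Pi^*>HG^j$. Case 2 is then excluded, so Case 1 holds. If $j=M$, the ratio is at most $4\Lambda G$. If $j<M$, then $\Pi^*\le HG^{j+1}$ and $P>2G^j/\Lambda$, so the ratio is at most $H\Lambda G/2$. All three bounds are at most $4e^6\Lambda^2G$. ∎

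### E. Proof of Theorem 3

Write $\Gamma=\gamma_{\rm ob}$, and let $\Pi_K^*$ be the value of (3) for $K$ nodes. From (1), $F(y\mathbf 1)\ge\ln(1+Ky)$. Together with Lemma 1, this gives
$$Ky^{(K)}\le e^{Kc},\qquad y^{(K)}\le e^c\Gamma.\tag{18}$$
If $e^{Kc}\le\Gamma$, the first inequality implies $K\ln(1+\nu y^{(K)})\le1$. Hence
$$\Pi_K^*\ge e^{Kc-1}\quad\text{for }K\le K_0:=\lfloor(\ln\Gamma)/c\rfloor.\tag{19}$$

**Upper bound.** Put $K_1=\lceil(\ln\Gamma)/c\rceil+1$, $w_i=e^{ic}$ and $r_i=\ln(1+\nu w_i)$. Code $j$ has the levels $w_i$ for the integers $i\in[K_1^{(j-1)/M},K_1^{j/M}]$. This set is nonempty for large $\Gamma$.

If the first level of a code is $w_i$, its rate is $c+1+r_i$. Each later level $w_i$ has rate $c/i+r_i-r_{i-1}$. Since $w_{K_1}\le e^{2c}\Gamma$, the total rate of each code is at most
$$c+1+\frac cM\ln K_1+\ln(1+e^{2c})=\frac cM\ln\ln\Gamma+O(1).$$

In a network of $K$ nodes, select for every node the same code, one that contains the index $i^*=\min(K,K_1)$. Advance all nodes together. By (10), such a step is admissible if the increase of $F$ per node is below the layer's rate.

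For a first level $i\le K$, that increase is at most
$$\tfrac1K\ln(1+Ke^{ic})+r_i<c+1+r_i.$$
For a later level $i\le K$, the value of $\Pi$ grows by a factor below $e^c$. The increase per node is thus below $c/K+r_i-r_{i-1}$, which is at most the rate. So $w_{i^*}\mathbf 1$ is reachable. By (18), $w_{i^*}\ge y^{(K)}$, and hence $D\le D^*$.

**Lower bound.** Take $K_0$ labels. Let $W_k$ consist of the seed of node $k$ and the outputs of all its $M$ encoders over independent copies of its channel. Then $\frac2nI(\theta^n;W_k)\le M\tilde c$, and the $W_k$ are independent given $\theta^n$.

For a set $A$ of labels, let $J_A$ and $m_A$ be the functions of Section III-B with $Z=\theta$ and $W=W_A$. In the network $A$, the fusion center sees a part of $W_A$. Therefore
$$\limsup_n m_A(1)\le1/\Pi^*_{|A|}.$$

Let $J_K$ be the average of $J_A$ over all sets of size $K$. By conditional independence, $I(\theta^n;W_k\mid W_A,V_\tau)$ is nonincreasing in $A$. Thus $J_K(\tau)$ is concave in $K$ with $J_0=0$, and $J_K(\tau)/K$ is nonincreasing in $K$.

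Put $\pi_0=1$ and $\pi_K=(e^{Kc}-1)/(Kc)$, an increasing sequence. Telescoping gives
$$M\tilde c\ge J_1(\pi_0)\ge\sum_{K=1}^{K_0}\frac{J_K(\pi_{K-1})-J_K(\pi_K)}K.$$
The term $K=1$ is nonnegative. For $K\ge2$, we use (7), the bound $m_A(t)\le m_A(1)$ and (19) to obtain
$$\liminf_n\,[J_K(\pi_{K-1})-J_K(\pi_K)]\ge\ln\frac{\pi_K}{\pi_{K-1}}-\frac{\pi_K}{\Pi_K^*}\ge c-\frac1{K-1}-\frac e{Kc}.$$
After division by $K$, the last two terms are summable. Hence $M\tilde c\ge c\ln K_0-O(1)=c\ln\ln\Gamma-O(1)$. ∎
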